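\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}
\title{Dyson's Brownian Motion from the Statics of the Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Narayan and Shastry that the
eigenvalues of an $N\times N$ Hermitian matrix, under a perturbation from the
Gaussian orthogonal, unitary or symplectic ensemble, obey Dyson's Fokker-Planck
equation, with the time a function of the perturbation strength. On symmetric
polynomials, the average over the perturbation and Dyson's propagator differ by
an operator that is self-adjoint and nilpotent, and therefore zero. The proof
holds for every $N$ and every initial matrix, and uses neither perturbation
theory nor stochastic calculus. For an initial matrix in Gaussian equilibrium,
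two time correlations equal those of the Calogero ground state in imaginary
time, while three time correlations in general do not.
\end{abstract}
\maketitle

In 1993, Simons, Lee and Altshuler~\cite{simons} conjectured that the energy
levels of a complex quantum system, followed as a function of an external
parameter, are correlated like particles with an inverse square
interaction~\cite{calogero,sutherland}, followed in time. The static
correspondence was already classical: the eigenvalue density of a Gaussian
ensemble is the square of the Calogero ground state. Narayan and
Shastry~\cite{ns} obtained the dynamical correspondence for Gaussian
perturbations, by showing that the eigenvalue distribution satisfies the
Fokker-Planck equation of Dyson~\cite{dyson}. Like Dyson, they let the matrix
elements diffuse and expand the eigenvalues to second order. The usual rigorous
form of this argument needs It\^o calculus and a proof that levels never
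collide~\cite{agz}. Other derivations use polar coordinates on the space of
matrices~\cite{radial}, or compute the drift and diffusion of the
characteristic polynomial~\cite{bakry} or of the traces of powers~\cite{js}.
Each of these works out the effect of an infinitesimal step of a matrix
diffusion on the spectrum.

In this paper we show that no such calculation is needed, because the static
correspondence {\it implies\/} the dynamical one. The average over a finite
perturbation and Dyson's propagator are self-adjoint for the same weight, and
they act in the same way on the leading term of a symmetric polynomial. This
forces them to be equal. The ingredients are known. The triangular action of
Dyson's operator on polynomials underlies the solution of the Calogero model
and the theory of generalized Hermite
polynomials~\cite{calogero,sutherland,lassalle,cl}. Polynomial observables are
used in Refs.~\cite{bakry,js}, which are the derivations closest to ours. That
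a reversible Markov kernel can be diagonalized from its action on leading terms
is a standard device, stated for instance in Lemma 3.2 of Khare and
Zhou~\cite{kz}. What we have not seen elsewhere is its use to deduce Dyson's
equation from the equilibrium density.

We consider $N\times N$ Hermitian matrices with real, complex or quaternion
entries, labelled by $\beta=1,2,4$. They form a real vector space of dimension
$\nu=N+\beta N(N-1)/2$. The eigenvalues $\epsilon(H)$ are ordered, so that they
lie in $W=\{\lambda_1\le\dots\le\lambda_N\}$. (For $\beta=4$, each Kramers pair
is counted once and $\Tr$ is the real part of the trace.) The perturbation $V$
has density proportional to $\exp(-\frac12\Tr V^2)$, which is invariant under
conjugation by the orthogonal, unitary or symplectic group respectively. For
$a>0$ we use the parametrization of Ref.~\cite{ns},
\begin{equation}
H(x)=cH_0+s\,aV,\qquad c=\cos(x/a),\quad s=\sin(x/a),
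\label{param}
\end{equation}
and write $\epsilon(x)$ for $\epsilon(H(x))$.

The many body system is the Calogero model on $W$,
\begin{equation}
H_C=-\sum_i\partial_i^2
+\sum_{i<j}\frac{\beta(\beta/2-1)}{(\lambda_i-\lambda_j)^2}
+\frac{1}{4a^4}\sum_i\lambda_i^2 ,
\label{calogero}
\end{equation}
where $\partial_i=\partial/\partial\lambda_i$. Its ground state has energy
$E_0=\nu/2a^2$ and wave function $\psi_0=\sqrt w$~\cite{calogero,sutherland},
with
\begin{equation}
w(\lambda)=Z^{-1}e^{-|\lambda|^2/2a^2}\prod_{i<j}(\lambda_j-\lambda_i)^\beta,
\qquad \int_W w=1 .
\label{weight}
\end{equation}
We impose the usual boundary condition, for which $H_C$ is the closure of its
restriction to $\psi_0$ times the symmetric polynomials. By the product rule,
$(H_C-E_0)\psi_0f=-\psi_0Lf$, where
\begin{equation}
Lf=\frac1w\nabla\cdot(w\nabla f)
=\sum_i\partial_i^2f
+\beta\sum_{i<j}\frac{\partial_if-\partial_jf}{\lambda_i-\lambda_j}
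-\frac1{a^2}\sum_i\lambda_i\partial_if .
\label{L}
\end{equation}
The adjoint of $L$ with respect to Lebesgue measure gives the Fokker-Planck
equation of the Wigner-Dyson gas,
\begin{equation}
\frac{\partial P}{\partial\tau}
=\sum_i\partial_i\bigg[\partial_iP
-\sum_{j\ne i}\frac{\beta P}{\lambda_i-\lambda_j}
+\frac{\lambda_iP}{a^2}\bigg]
=\nabla\cdot\big[w\nabla(P/w)\big].
\label{FP}
\end{equation}
By a solution we mean a family of probability measures $P_\tau$ on $W$,
$\tau\ge0$, with finite moments, such that
\begin{equation}
\frac{d}{d\tau}\int f\,dP_\tau=\int Lf\,dP_\tau
\label{weak}
\end{equation}
for every symmetric polynomial $f$. This is the weak form of Eq.~(\ref{FP})
with no current through the walls of $W$~\cite{foot}. The solution will turn
out to satisfy Eq.~(\ref{FP}) pointwise as well.

The result to be proved is the following. {\it Let $N\ge1$,
$\beta\in\{1,2,4\}$, $a>0$ and $0\le x<\pi a/2$, and put}
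\begin{equation}
\tau=-a^2\ln\cos(x/a).
\label{time}
\end{equation}
{\it For every fixed $H_0$, degenerate or not, Eq.~(\ref{FP}) has exactly one
solution starting from the point $\epsilon(H_0)$, and at time $\tau$ this
solution is the distribution of $\epsilon(x)$. If instead $H_0$ is an
independent copy of $aV$, then for all real $f,g\in L^2(w)$ and all
$\overline x$,}
\begin{equation}
\Big\langle f\big(\epsilon(\overline x)\big)\,
g\big(\epsilon(\overline x+x)\big)\Big\rangle
=\big\langle\psi_0\big|f\,e^{-\tau(H_C-E_0)}g\big|\psi_0\big\rangle .
\label{twotime}
\end{equation}
Any other distribution of $H_0$ that is independent of $V$ is covered by
averaging the first statement.

We first recall why the eigenvalues of $aV$ have the density $w$~\cite{mehta}.
Degenerate matrices are zeros of the discriminant, and have measure zero. Any
other matrix is $U\Lambda U^{-1}$, with $\Lambda={\rm diag}(\lambda)$ ordered
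and $U$ unique up to a diagonal factor. With $A=U^{-1}dU$, the matrix
$U^{-1}dH\,U$ has diagonal entries $d\lambda_i$ and off-diagonal entries
$(\lambda_j-\lambda_i)A_{ij}$. Each $A_{ij}$ has $\beta$ real components, so
the Jacobian is proportional to $\prod_{i<j}(\lambda_j-\lambda_i)^\beta$, which
gives Eq.~(\ref{weight}).

Now let $\cS_d$ be the space of real symmetric polynomials of degree at most
$d$, with $\cS_{-1}=0$. It is finite dimensional, and we give it the inner
product $(f,g)=\int_Wfg\,w$. The proof rests on one observation: {\it at most
one operator $K$ on symmetric polynomials satisfies}
\begin{equation}
(f,Kg)=(Kf,g),\qquad Kf-c^df\in\cS_{d-1},
\label{two}
\end{equation}
{\it for all $d$ and all $f,g\in\cS_d$.} Indeed, the difference of two such
operators lowers the degree. On each $\cS_d$ it is thus both self-adjoint and
nilpotent, and so it is zero.

Dyson's propagator $e^{\tau L}$ is one such operator. For $f\in\cS_d$, the
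polynomial $\partial_if-\partial_jf$ is odd under the exchange of $\lambda_i$
and $\lambda_j$, and hence divisible by $\lambda_i-\lambda_j$. The first two
sums in Eq.~(\ref{L}) therefore lower the degree, and the last one gives
$Lf+(d/a^2)f\in\cS_{d-1}$. Since $w$ vanishes on the walls, integration by
parts gives
\begin{equation}
(f,Lg)=-\int_W\nabla f\cdot\nabla g\;w=(Lf,g).
\label{parts}
\end{equation}
Exponentiating the finite matrix by which $L$ acts on $\cS_d$, and using
$e^{-\tau/a^2}=c$, we obtain Eq.~(\ref{two}).

The average over $V$ is another. By the invariance of $V$, the average of
$f(\epsilon(x))$ at fixed $H_0$ depends only on the eigenvalues of $H_0$. We
denote it by $(Tf)(\epsilon(H_0))$. If $f\in\cS_d$, Newton's identities express
$F(H)=f(\epsilon(H))$ through the traces $\Tr H^k$, as a polynomial of degree
at most $d$ in the real components of $H$. Expanding this polynomial,
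\begin{equation}
\big\langle F(cH_0+s\,aV)\big\rangle_V
=c^dF(H_0)+(\text{terms of degree less than $d$ in $H_0$}).
\end{equation}
Taking $H_0$ diagonal shows that $Tf-c^df\in\cS_{d-1}$. Next let $H_0$ be an
independent copy of $aV$. Its eigenvalues have the density $w$, so that
\begin{equation}
(f,Tg)=\big\langle f(\epsilon(0))\,g(\epsilon(x))\big\rangle .
\label{pair}
\end{equation}
The reflection $(H_0,aV)\mapsto(cH_0+s\,aV,\;sH_0-c\,aV)$ preserves the
Gaussian weight and exchanges $H(0)$ with $H(x)$. Hence $(f,Tg)=(Tf,g)$. We
conclude that
\begin{equation}
T=e^{\tau L}\quad\text{on symmetric polynomials.}
\label{main}
\end{equation}
For each $f$ this is an identity between polynomials, so it holds at every
initial spectrum, including the degenerate ones.

To pass from polynomials to distributions we use a standard fact about moments:
a signed measure $m$ on $W$ is zero if it annihilates the symmetric polynomials
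and $\int e^{|\lambda|}d|m|<\infty$. (Its symmetrization annihilates all
polynomials, and so has a real analytic Fourier transform with vanishing Taylor
series at the origin.) By Eq.~(\ref{main}), the distribution of $\epsilon(x)$
satisfies Eq.~(\ref{weak}). On each $\cS_d$ that equation is a finite linear
system of ordinary differential equations, so any other solution with the same
starting point has the same symmetric moments. It then has the same average of
$\cosh|\lambda|=\sum_k|\lambda|^{2k}/(2k)!$, which is finite because
$|\epsilon(x)|^2=\Tr H(x)^2$ and $H(x)$ is Gaussian. The two solutions are
therefore equal, and the first statement is proved.

The same fact, applied to $m=fw\,d\lambda$, shows that the symmetric
polynomials are dense in $L^2(w)$. Thus $f=\sum_df_d$, where $f_d$ is the
component of $f$ in the orthogonal complement of $\cS_{d-1}$ in $\cS_d$. Being
self-adjoint, $L$ preserves this complement, and so $Lf_d=-(d/a^2)f_d$. In
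particular $H_C$ has a complete set of eigenfunctions and is self-adjoint. For
polynomials and $\overline x=0$, Eq.~(\ref{twotime}) is Eq.~(\ref{pair})
combined with Eq.~(\ref{main}). It extends to $L^2(w)$ because both sides are
bounded by $\|f\|\,\|g\|$. It extends to all $\overline x$ because a shift of
$x$ is a rotation of the pair $(H_0,aV)$. This completes the proof.

The pointwise form of Eq.~(\ref{FP}) follows easily. For fixed $H_0$ and
$\tau>0$, the density of $H(x)$ divided by that of $aV$ is
\begin{equation}
r(H)=s^{-\nu}\exp\Big(-\frac{1}{2a^2s^2}
\Tr\big[c^2H^2-2cHH_0+c^2H_0^2\big]\Big).
\end{equation}
Hence $P=uw$, where $u(\lambda;\tau)$ is the average of $r(U\Lambda U^{-1})$
over the group. The function $u$ is smooth and symmetric on $\mathbb R^N$, and
its derivatives have Gaussian decay, locally uniformly in $\tau$. Since
$\partial_iu-\partial_ju$ vanishes at $\lambda_i=\lambda_j$, the function $Lu$
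is bounded and Eq.~(\ref{parts}) applies to $g=u$. Eq.~(\ref{weak}) then reads
$(f,\partial_\tau u-Lu)=0$ for every symmetric polynomial $f$. By density,
$\partial_\tau u=Lu$, which is Eq.~(\ref{FP}) in the interior of $W$. The
current $-w\nabla u$ vanishes on the walls.

As in Ref.~\cite{ns}, the confining well can be removed. Let $a\to\infty$ with
$N$, $x$ and $H_0$ fixed. Then $H(x)\to H_0+xV$ and $\tau\to x^2/2$, and both
sides of Eq.~(\ref{main}) converge as matrices on $\cS_d$. The moment argument
is unchanged. The distribution of the eigenvalues of $H_0+xV$ is therefore the
unique solution of Eq.~(\ref{weak}) with the last term of $L$ omitted, taken at
the time $x^2/2$.

In the thermodynamic limit one takes $a^2=2N/\pi^2\beta$, which gives unit
level spacing at the center of the spectrum. For fixed $x>0$ we then have
$\tau=x^2/2+\delta$, with $0\le\delta=O(1/N)$. We check that $\delta$ can be
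dropped from Eq.~(\ref{twotime}), whose right hand side is
$\sum_de^{-\tau d/a^2}(f_d,g_d)$. For $E\ge0$,
\begin{equation}
0\le e^{-Ex^2/2}-e^{-E\tau}\le\delta\,Ee^{-Ex^2/2}
\le\delta\min(2/x^2,\,E).
\label{error}
\end{equation}
By the first bound in the minimum, the error is $O(1/N)$ for observables that
are bounded uniformly in $N$. The density autocorrelation function
$k(x;\omega)$ of Refs.~\cite{simons,ns}, smeared in both energies, corresponds
instead to $f$ and $g$ of the form $\sum_i\phi(\lambda_i)$, with $\phi$ fixed,
smooth and of compact support. Integration by parts shows that the vector
fields $\nabla f_d$ are mutually orthogonal, and that
$(\nabla f,\nabla f_d)=\|\nabla f_d\|^2=(d/a^2)\|f_d\|^2$. By Bessel's
inequality and the second bound, the error is then at most
$\delta\,\|\nabla f\|\,\|\nabla g\|$. Wigner's semicircle law~\cite{agz,mehta}
states that the mean distribution of the $\lambda_i/N$ converges to a measure
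with a bounded density. A fixed interval thus contains $o(N)$ levels on
average, so $\|\nabla f\|^2$ and $\|\nabla g\|^2$ are $o(N)$. For both kinds of
observable, the difference between the matrix correlation function and the
Calogero one at imaginary time $x^2/2$ tends to zero.

The correspondence stops at two times. Narayan and Shastry illustrate this for
$N=1$, and their example extends to every $N$ through the center of mass
$S=N^{-1/2}\sum_i\lambda_i$, which is known to decouple~\cite{cl}. Fix $H_0$
and $0<x_1<x_2<\pi a/2$, with corresponding values $c_j$, $s_j$ and $\tau_j$.
For the matrix, $S(x)=cS(0)+as\,N^{-1/2}\Tr V$, where $N^{-1/2}\Tr V$ has unit
variance. Therefore
\begin{equation}
{\rm Cov}\big[S(x_1),S(x_2)\big]=a^2s_1s_2 .
\label{covQ}
\end{equation}
The gas is the Markov process whose transition probabilities solve
Eq.~(\ref{FP}). By the result proved above, $S$ has the same means as for the
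matrix, and its variance at $\tau_1$ is $a^2s_1^2$. Since $LS=-S/a^2$, the
Markov property gives
\begin{equation}
{\rm Cov}\big[S(\tau_1),S(\tau_2)\big]=a^2s_1^2\,c_2/c_1 .
\label{covD}
\end{equation}
The ratio of Eq.~(\ref{covD}) to Eq.~(\ref{covQ}) is
$\tan(x_1/a)/\tan(x_2/a)<1$. Neither covariance depends on the initial state,
so the three time averages
$\langle[S(x_1)-S(0)][S(x_2)-S(0)]\rangle$ of the two systems differ by the
same amount in equilibrium. In the thermodynamic limit the difference tends to
$x_1(x_2-x_1)>0$.

To summarize, for $\beta=1,2,4$ and Gaussian perturbations, Dyson's equation
and the two time equivalence with the Calogero model follow from the
equilibrium eigenvalue density and a count of degrees. This reverses Dyson's
order of reasoning, in which that density emerges from the dynamics. The
Sutherland model on a circle enters Ref.~\cite{ns} through its bulk equivalence
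with the Calogero model, which is quoted there from earlier work, and we have
not reproved that equivalence. Universality for non-Gaussian perturbations,
which Ref.~\cite{ns} leaves open, is also outside our argument.

\begin{thebibliography}{99}
\bibitem{foot} The distribution of any solution of the Langevin equation
$d\lambda=\nabla\ln w\,d\tau+\sqrt2\,dB$ with a fixed starting point is a
solution in this sense. For $q=(1+|\lambda|^2)^k$, the polynomial $Lq$ has
degree at most $2k$, so $Lq\le Cq$. Stopping and Gronwall's inequality then
bound all moments, and It\^o's formula gives Eq.~(\ref{weak}). The proof in the
text does not use this remark.
\end{thebibliography}

\end{document}
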